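# Minimax limits of quantile-based mean regression for the case of asymmetric errors and heavy-tailed scale

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonparametric regression; Composite quantile regression; Asymmetric distribution; Heteroscedasticity; Minimax lower bound; Mellin transform

## Abstract

Weighted local linear composite quantile regression handles asymmetric errors through a bias correction that depends on the unknown error law. We study how well any such correction can work when the scale function is rough and heavy-tailed. The mean function has a Lipschitz derivative, the design density is bounded above and below, and the standardized error has a bounded density that is bounded below near zero. The scale is at least one, and exceeds $x$ on at most a fraction $Ax^{-r}$ of each interval of length at least $1/n$, for a sufficiently large constant $A$.

If the errors are symmetric, or their law is known, the pointwise rate $n^{-2/5}$ is attainable for every $r>0$. For an unknown law there are three regimes. The minimax rate is $n^{-2/5}$ for $r>3/2$, it is $n^{-1/(4-r)+o(1)}$ for $1<r\le 3/2$, and no estimator is uniformly consistent for $r\le1$. Thus the minimax exponent jumps from $1/3$ to $0$. We also find the exponent when the errors have $p>2$ moments, and show that the impossibility for $r\le 1$ persists for bounded errors and for nearly normal errors.

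## 1. Introduction

Quantile methods offer a robust alternative to local least squares. Zou and Yuan (2008) introduced composite quantile regression (CQR), and Kai et al. (2010) developed its local version for symmetric errors. Sun, Gai and Lin (2013) removed the symmetry requirement. They chose weights that cancel the bias caused by asymmetry and then minimized the asymptotic variance. Combinations of quantile fits were also used for conditional means by Kanamori and Takeuchi (2006).

There is an important difference between the two cases. Under symmetry nothing about the error law has to be learned, and the conditional median equals the conditional mean however the scale behaves. Without symmetry the correction must be learned from observations whose scales are unknown. One may hope that this is always possible, since all observations share one error law. If so, a method for general errors could be as insensitive to heteroscedasticity as the median.

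Existing results do not decide the question. Young et al. (2026) adapt to asymmetric errors under smoothness conditions on the conditional law. Zhao and Yang (2023) obtain minimax rates in location-scale models with a known error density and a bounded scale. Results on a common mean with arbitrary unknown variances, such as Devroye et al. (2023), Compton and Valiant (2024) and Han et al. (2026), assume normal or symmetric errors. Yuan and Liang (2020) allow asymmetry, but their error bound does not tend to zero. Finally, one can ignore the common error law and use moments alone, as in Baraud and Maillard (2025). With $r\in(1,2)$ moments, even a constant mean then cannot be estimated faster than $n^{-(1-1/r)}$ (Devroye et al., 2016).

In this paper we find the minimax exponent. Suppose that the error has $p\ge2$ moments, and that the scale is bounded below and has tail index $r$ in the local sense of (2.2). Under conditions (C1)–(C4), the cost of learning the correction is

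$$n^{-(p-1)/(2p-r)+o(1)},\qquad 1<r<2,$$

in addition to the usual smoothing error. This is polynomially smaller than $n^{-(1-1/r)}$, and its exponent always exceeds $1/3$. It is attained by a local linear quantile fit at an estimated level. For $r\le1$ no method is uniformly consistent, although a quantile fit at the correct level still has rate $n^{-2/5}$.

Several of our tools have precedents. Randomizing a rough nuisance function to obtain a lower bound follows Wang et al. (2008). Moving a small mass far away is the usual device for heavy-tailed means (Devroye et al., 2016). Mellin transforms are standard in multiplicative deconvolution (Belomestny and Goldenshluger, 2020), although here neither factor has a known law. Polyanskiy et al. (2017) used the three-lines theorem to bound a statistical modulus of continuity. A finite mean of the mixing variable also governs identification in mixed proportional hazards models (Elbers and Ridder, 1982; Ridder, 1990).

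Section 2 recalls the weighted method and defines our estimator. Section 3 gives the lower and upper bounds. Section 4 presents the examples behind the impossibility result. The conditions and proofs are collected in the Appendix.

## 2. Methodology

Let $(t_i,y_i)$, $i=1,\dots,n$, be independent copies of $(T,Y)$, where

$$Y=m(T)+\sigma(T)\varepsilon. \tag{2.1}$$

Here $T\in[0,1]$, and $\varepsilon$ is independent of $T$ with mean zero, variance one, distribution function $F$ and density $f$. The target is $m(t_0)$.

Fix constants $A$, $L\ge0$, $p\ge2$ and $r>0$. The derivative $m'$ is $L$-Lipschitz. The error law belongs to the class $\mathcal F$ of standardized laws with

$$\mathrm E|\varepsilon|^p\le A,\qquad f\le A,\qquad f\ge 1/A\ \text{ on }[-1/A,1/A].$$

The scale satisfies

$$\sigma\ge1,\qquad |\{t\in I:\sigma(t)>x\}|\le Ax^{-r}|I| \tag{2.2}$$

for all $x\ge1$ and all intervals $I\subset[0,1]$ of length $|I|\ge1/n$. Thus every smoothing window consists mostly of observations with moderate scale, but we do not know which ones they are.

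### 2.1. Weighted local linear CQR

Write $\rho_\tau(u)=u\{\tau-1(u<0)\}$. Local linear CQR minimizes

$$\sum_{k=1}^q\sum_{i=1}^n\rho_{\tau_k}\{y_i-a_k-b(t_i-t_0)\}K\{(t_i-t_0)/h\}.$$

For a fixed smooth scale, $\hat a_k$ estimates $m(t_0)+\sigma(t_0)F^{-1}(\tau_k)$. A weighted estimator $\sum_k\omega_k\hat a_k$, as in Sun et al. (2013), therefore requires

$$\sum_k\omega_k=1,\qquad \sum_k\omega_kF^{-1}(\tau_k)=0.$$

The simplest solution uses the single level $\tau_0=F(0)$. It is exact for every scale function, because $P\{Y\le m(T)\mid T\}=\tau_0$. It is thus enough to learn one number.

### 2.2. Quantile regression at an estimated level

Put $h=1/\lceil n^{1/5}\rceil$ and $\delta_n=n^{-2/5}$ if $L>0$. Put $h=1$ and $\delta_n=n^{-1/2}$ if $L=0$, in which case $m$ is linear. Divide $[0,1]$ into cells of length $h$.

**Step 1.** On each cell, fit a linear $\tau$-quantile regression to those of the first $\lfloor n/2\rfloor$ observations that lie in it. Call the resulting piecewise linear function $\hat g_\tau$. Set it to zero on cells with fewer than two observations.

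The remaining steps require $r>1$. Let $r_*=\min(r,2)$ and choose

$$0<\alpha<r_*/2,\qquad 1<\beta<r_*,\qquad A_1=1+A^2\beta/(r-\beta).$$

Let $\mathcal Q(\Delta)$ be the set of laws of $V+S\varepsilon$, where $\varepsilon$ has a law in $\mathcal F$ and is independent of $(V,S)$, and

$$S\ge1,\qquad \mathrm ES^\beta\le A_1,\qquad \mathrm EV^2\le\Delta^2.$$

This set contains the residual law of any fit whose root mean squared error is at most $\Delta$. Define the distance

$$W(P,Q)=\int_{\mathbb R}|y|^{\alpha-1}\,\big|P(-\infty,y]-Q(-\infty,y]\big|\,dy.$$

**Step 2.** Let $\kappa=1/(2A^2)$. For each $\tau$ in $\mathcal T=\{j/n:j\in\mathbb N\}\cap[\kappa,1-\kappa]$, let $\hat P_\tau$ be the empirical law of $y_i-\hat g_\tau(t_i)$ in the second half of the sample.

**Step 3.** With a sufficiently large constant $C_0$, set

$$\hat\tau=\arg\min_{\tau\in\mathcal T}\ \inf_{Q\in\mathcal Q(C_0\delta_n)}W(\hat P_\tau,Q),\qquad \hat m(t_0)=\hat g_{\hat\tau}(t_0). \tag{2.3}$$

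The idea is that the ratio $\mathrm E(S\varepsilon)_+^z/\mathrm E(S\varepsilon)_-^z$ does not depend on the law of $S$, and equals one at $z=1$. The data determine these moments accurately only for $\operatorname{Re}z<r/2$. However, the moments of $\varepsilon$ exist up to $\operatorname{Re}z=p$, and we interpolate between these two lines.

## 3. Asymptotic properties

Let $R_n$ be the infimum of all $x$ for which some estimator $\tilde m$ satisfies

$$P\{|\tilde m-m(t_0)|>x\}\le1/4$$

in every model obeying (C1)–(C4). Define $R_n^\circ$ in the same way for estimators that are also given $\tau_0$. Clearly $R_n\ge R_n^\circ$. Put

$$\gamma=\frac{p-1}{2p-r_*}.$$

Positive constants $c,C$ depend only on the class and on fixed tuning parameters and exponents.

**Theorem 1.** *Under (C1)–(C4), $R_n^\circ\asymp\delta_n$ for every $r>0$. This rate is attained by $\hat g_{\tau_0}(t_0)$, and hence by the median fit when the errors are symmetric.*

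The next theorem applies to all estimators, and so to every data-driven choice of weights, levels and bandwidths.

**Theorem 2.** *Under (C1)–(C4):*

*(i) if $r\le1$, then $R_n\ge\sqrt3/2$ for every $n$;*

*(ii) if $r>1$, then $R_n\ge cn^{-\gamma}$.*

*Both bounds remain true when the design is uniform, $m$ is constant and $\sigma$ is infinitely differentiable, with no bound on its derivatives.*

**Theorem 3.** *Assume (C1)–(C4) with $r>1$, and let $\gamma'<\gamma$. If $\alpha$ is close enough to $r_*/2$ and $n$ is large enough, then in every model of the class the estimator (2.3) satisfies*

$$|\hat m(t_0)-m(t_0)|\le C(\delta_n+n^{-\gamma'})$$

*with probability at least $0.9$.*

For $r>1$, the inequality $\gamma>2/5$ is equivalent to $r>(5-p)/2$. The three theorems therefore give the following result.

**Corollary 1.** *Under (C1)–(C4) with $L>0$, the minimax errors have the following orders.*

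| Tail index of the scale | $F(0)$ known | $F$ unknown |
|---|---|---|
| $r\le1$ | $n^{-2/5}$ | bounded away from zero |
| $1<r\le(5-p)/2$ | $n^{-2/5}$ | $n^{-(p-1)/(2p-r)+o(1)}$ |
| $r>\max\{1,(5-p)/2\}$ | $n^{-2/5}$ | $n^{-2/5}$ |

*If $L=0$ and $r>1$, then $R_n=n^{-\gamma+o(1)}$.*

For $p=2$ the middle rate is $n^{-1/(4-r)+o(1)}$. For $p\ge3$ the middle row is empty, and the problem passes directly from the classical rate to inconsistency at $r=1$.

**Remark 1.** The result has a version without covariates. Suppose that we observe independent copies of $\mu+S\varepsilon$, where $\varepsilon$ has a law in $\mathcal F$ and is independent of $S\ge1$. Suppose also that $P(S>x)\le(A/2)x^{-r}$ with $1<r<2$. Then the minimax rate for $\mu$ is $n^{-\gamma+o(1)}$. The lower bound is in the proof of Theorem 2(ii). For the upper bound, attach independent uniform covariates and apply Lemma 1 and Theorem 3 with $L=0$. Since $\gamma\ge1/(4-r)>1-1/r$, the product structure improves on the general heavy-tailed rate throughout this range.

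**Remark 2.** Our bounds are uniform over scale functions, so they do not conflict with limit theorems for one fixed smooth scale. The estimator (2.3) uses the constants of the class, and we make no claim about its computational cost. We have not determined the factor $n^{o(1)}$.

## 4. Examples

The impossibility for $r\le1$ comes from distributions that are scale mixtures of mean-zero laws about two different centres.

### 4.1. Bounded errors

Let $U$ be uniform on $[-1,1]$. Let $U'$ have density $2/3$ on $[-1,0]$ and $1/6$ on $(0,2]$. Both have mean zero, and their variances are $1/3$ and $2/3$. Put $s_j=2^{j+2}-3$ for $j\ge0$, and take scales independent of $U,U'$ with

$$P(S=s_j)=s_j4^{-j-1},\qquad P(S'=s_j+1)=3(s_j+1)4^{-j-2}.$$

Both sets of probabilities sum to one. Since $1+2(s_j+1)=s_{j+1}$, the densities of $SU$ and $1+S'U'$ are

$$\frac18\sum_{j\ge0}4^{-j}1_{[-s_j,s_j]}\qquad\text{and}\qquad\frac18\sum_{j\ge0}\left\{4^{-j}1_{[-s_j,1]}+4^{-j-1}1_{(1,s_{j+1}]}\right\}.$$

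They coincide because $s_0=1$. Hence

$$SU\overset{d}{=}1+S'U'. \tag{4.1}$$

The $j$th value of either scale is at most $2^{j+2}$ and has probability at most $2^{-j}$. So both scales exceed $x$ with probability at most $8/x$.

Yuan and Liang (2020) bound the error for a common mean by a multiple of a fixed quantile of the standard deviations. They ask whether a factor $n^{-1/2}$ can be gained. By (4.1), for quantile levels below one, no factor tending to zero can be gained. This is so even when all errors are rescaled copies of one bounded unimodal law.

### 4.2. Smooth errors

The jumps in the preceding densities are not responsible for the phenomenon.

**Theorem 4.** *Let $f$ be a mean-zero density in the Schwartz class with $f(0)>0$. Let $k\ge3$ be an integer and let $\epsilon>0$. Then there exist:*

- *a positive, infinitely differentiable, mean-zero density $g$ with $|g^{(j)}(x)-f^{(j)}(x)|\le\epsilon(1+|x|)^{-k-1}$ for $0\le j\le k$;*
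- *scales $S,S'\ge1$, each exceeding $x$ with probability at most $k/x$;*
- *a number $\Delta>0$,*

*such that $S\xi\overset{d}{=}\Delta+S'\xi'$, where $\xi\sim f$ and $\xi'\sim g$ are independent of the scales.*

*Consequently, under (C1)–(C4) with $r\le1$, uniform consistency is impossible even if the error density is known to be either standard normal or one other fixed, positive, smooth density.*

## Appendix

We use the following conditions, with fixed $p\ge2$, $r>0$, $L\ge0$ and $A\ge A_0(p)$. The constant $A_0(p)$ only has to be large enough to admit the laws used in the lower bounds.

**(C1)** $T$ has a density on $[0,1]$ with values in $[1/A,A]$.

**(C2)** $m$ is differentiable and $m'$ is $L$-Lipschitz.

**(C3)** $\varepsilon$ is independent of $T$, and its law belongs to $\mathcal F$.

**(C4)** $\sigma$ is measurable and satisfies (2.2).

### A.1. Lower bounds

**Lemma 1.** *Let $S\ge1$ satisfy $P(S>x)\le(A/2)x^{-r}$ for $x\ge1$, and let the design be uniform. For every $\epsilon>0$ there is a random function $\sigma$, independent of the design and always satisfying (C4), with the following property. The law of $(t_i,\sigma(t_i))_{i\le n}$ is within $\epsilon$ in total variation of that of $(t_i,S_i)_{i\le n}$, where the $S_i$ are independent copies of $S$, independent of the design.*

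*If the quantile function of $S$ is smooth outside a closed null set, then $\sigma$ can be taken infinitely differentiable.*

**Proof.** Extend the quantile function $Q$ of $S$ periodically with period one. Divide $[0,1]$ into $N\ge2n$ equal intervals. On the $j$th interval put $\sigma(t)=Q(Nt+U_j)$, where the $U_j$ are independent and uniform on $[0,1]$.

On each of these intervals the values of $\sigma$ have exactly the distribution of $S$. Any $I$ with $|I|\ge1/n$ is covered by such intervals of total length at most $2|I|$, which gives (C4). With probability at least $1-n^2/N$ the design points lie in different intervals. Given such a design, the $\sigma(t_i)$ are independent copies of $S$. Take $N$ large.

For the last assertion, choose a smooth function $\chi$ of period one with $0\le\chi\le1$. Let it vanish near the integers and near the exceptional set of $Q$, and equal one outside a set of measure $\epsilon'$ per period. Replace $\sigma(t)$ by

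$$1+\chi(Nt)\,\chi(Nt+U_j)\{Q(Nt+U_j)-1\}.$$

This function is smooth and lies between $1$ and $\sigma$. It agrees with $\sigma$ at all design points with probability at least $1-2n\epsilon'$. ∎

We use the lemma as follows. Consider two laws of the form $\mu_j+S_j\varepsilon_j$, $j=0,1$, with errors in $\mathcal F$ and scales as in Lemma 1. If their $n$-fold products are within $1/4$ in total variation, then

$$R_n\ge|\mu_1-\mu_0|/2. \tag{A.1}$$

Indeed, the corresponding mixtures of regression models are within $1/4+2\epsilon$. An estimator violating (A.1) would force their distance to be at least $1/2$.

**Proof of Theorem 2.** (i) Put $\varepsilon=\sqrt3\,U$ and $\varepsilon'=\sqrt{3/2}\,U'$. Both laws belong to $\mathcal F$, and (4.1) becomes

$$S\varepsilon\overset d=\sqrt3+\sqrt2S'\varepsilon'.$$

Both scales exceed $x\ge1$ with probability at most $12/x\le12x^{-r}$. Apply (A.1).

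(ii) For $r\ge2$ we have $\gamma=1/2$, and it suffices to compare $N(0,1)$ with $N(cn^{-1/2},1)$.

Let $1<r<2$. For $\lambda\ge2$ put $w=\lambda^{-p}$, and take independent variables $Z\sim N(0,1)$, $\xi$ and $S$ with

$$\xi\sim(1-w)N(0,1)+wN(\lambda,\lambda^2),\qquad P(S=\lambda^j)=\pi_j=(1-\lambda^{-r})\lambda^{-rj},\quad j\ge0.$$

The mean of $\xi$ is $\Delta=\lambda^{1-p}\le1/2$, and its variance is $v^2=1-w+w\lambda^2(2-w)\in[1,3]$. Also $\mathrm E|\xi|^p\le\mathrm E|Z|^p+\mathrm E|1+Z|^p$ and $w\le1/4$. Thus the law of $(\xi-\Delta)/v$ is in $\mathcal F$, and $P(vS>x)\le3x^{-r}$.

Let $P_0$, $P_*$ and $P_1$ be the laws of $SZ$, $S\xi$ and $\Delta+S(\xi-\Delta)$. We apply (A.1) to $P_0$ and $P_1$. Let $d_H^2$ denote the integral of the squared difference of root densities.

Given $S=1$, the laws $P_1$ and $P_*$ agree. Given any other value of $S$, after division by $S$ they are translates of the law of $\xi$ that differ by at most $\Delta$. For a normal law of variance at least one, such a shift has $d_H^2\le\Delta^2/4$. By joint convexity,

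$$d_H^2(P_1,P_*)\le\lambda^{-r}\Delta^2/4\le\lambda^{r-2p}/4.$$

Let $\phi_j$ and $\psi_j$ be the densities of $N(0,\lambda^{2j})$ and $N(\lambda^j,\lambda^{2j})$, so that $\int\psi_j^2/\phi_j=\exp(1)<3$. The density of $P_0$ is $p_0=\sum_j\pi_j\phi_j$. That of $P_*$ is $(1-w)p_0+w\psi$, where $\psi=\sum_j\pi_j\psi_{j+1}$. The Cauchy–Schwarz inequality gives

$$d_H^2(P_*,P_0)\le w^2\int\frac{\psi^2}{p_0}\le w^2\sum_j\frac{\pi_j^2}{\pi_{j+1}}\int\frac{\psi_{j+1}^2}{\phi_{j+1}}\le3\lambda^{r-2p}.$$

Hence $d_H^2(P_0,P_1)\le7\lambda^{r-2p}$. The squared total variation distance of the products is at most $n\,d_H^2(P_0,P_1)$. Choose $\lambda=\max\{2,(112n)^{1/(2p-r)}\}$. Then (A.1) gives $R_n\ge\lambda^{1-p}/2\ge cn^{-\gamma}$.

All scales used here satisfy the last assumption of Lemma 1, which proves the final assertion. ∎

**Proof of Theorem 4.** For $\nu>0$ and smooth $\varphi$, define

$$M_\nu\varphi(x)=\nu\int_0^1u^\nu\varphi(ux)\,du,\qquad D_\nu\varphi(x)=\frac{(\nu+1)\varphi(x)+x\varphi'(x)}{\nu}.$$

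These operators all commute. Differentiating $u^{\nu+1}\varphi(ux)$ in $u$ shows that $M_\nu D_\nu$ is the identity. On densities, $M_\nu$ represents multiplication by an independent variable $S_\nu$ with $P(S_\nu>x)=x^{-\nu}$, $x\ge1$.

Let $0<\eta<1$ and $k'=k/(1-\eta)$. With independent factors, put

$$S=S_1\cdots S_k,\qquad S'=S_1\cdots S_{k-1}S_{k'}.$$

Comparison of moments shows that $1/S$ has the Beta$(1,k)$ law, so $P(S>x)\le k/x$. The variable $S'$ is stochastically smaller.

The density of $S\xi$ is the smooth function $\psi=M_1\cdots M_kf$. For $\pm x>0$,

$$\psi(x)=kx^{-2}\int_0^{|x|}y(1-y/|x|)^{k-1}f(\pm y)\,dy. \tag{A.2}$$

Extend the integral to infinity. This shows that on each of the half-lines $\pm x\ge1$, $\psi$ is a linear combination of $x^{-2},\dots,x^{-k-1}$, plus a function that decreases rapidly with all its derivatives.

For $0<\Delta\le1$ put $\psi_\Delta(x)=\psi(x+\Delta)$ and $f_\Delta=D_1\cdots D_k\psi_\Delta$. Since $D_{k'}=(1-\eta)D_k+\eta$, we may define

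$$g=D_1\cdots D_{k-1}D_{k'}\psi_\Delta=(1-\eta)f_\Delta+\eta M_kf_\Delta.$$

*Closeness and positivity.* By Taylor expansion, on each half-line $\pm x\ge2$ the difference $\psi_\Delta-\psi$ is a combination of $x^{-3},\dots,x^{-k-1}$, plus a remainder whose $j$th derivative is $O(\Delta|x|^{-k-2-j})$. The operator $D_i$ annihilates $x^{-i-1}$. Together with smoothness on $[-2,2]$, this gives

$$|(f_\Delta-f)^{(j)}(x)|\le C_j\Delta(1+|x|)^{-k-2-j}.$$

If $|\varphi^{(j)}|\le(1+|x|)^{-k-2-j}$, then differentiation under the integral gives $|(M_k\varphi)^{(j)}|\le C_j(1+|x|)^{-k-1-j}$. Also $M_kf\ge c(1+|x|)^{-k-1}$, because $f\ge0$ and $f(0)>0$. Therefore

$$|(g-f)^{(j)}|\le C_j(\eta+\Delta)(1+|x|)^{-k-1},\qquad g\ge(c\eta-C\Delta)(1+|x|)^{-k-1},$$

with constants depending only on $f,k,j$. Choose $\eta$ small and then $\Delta$ smaller. Then $g$ is positive and as close to $f$ as required.

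By construction $M_1\cdots M_{k-1}M_{k'}g=\psi_\Delta$. Tonelli's theorem gives $\int g=1$, and the identity in law follows.

*Mean zero.* We have $xD_1\psi_\Delta=(x^2\psi_\Delta)'$. By (A.2),

$$\int xD_1\psi_\Delta\,dx=k\int_0^\infty yf(y)\,dy-k\int_0^\infty yf(-y)\,dy=0.$$

The $j$th derivative of $D_1\psi_\Delta$ is $O(|x|^{-3-j})$, and every $D_\nu$ preserves this property. For such functions, integration by parts gives $\int xD_\nu\varphi=(1-1/\nu)\int x\varphi$. Thus $g$ has mean zero.

Finally take $f$ standard normal, $k=\lfloor p\rfloor+1$ and $\epsilon$ small. The standard deviation $v$ of $\xi'$ lies in $[1/2,2]$, and the law of $\xi'/v$ is in $\mathcal F$. Apply (A.1) to $(2S)\xi\overset d=2\Delta+(2vS')(\xi'/v)$. ∎

### A.2. The quantile fits

For a cell $I$, let $\|\cdot\|$ be the supremum norm on $I$. Let $\mathrm E_I$ denote expectation over a new observation given $T\in I$, with the sample held fixed. Put $d_\tau=\hat g_\tau-m$ and $e_\tau=\tau-\tau_0$.

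**Lemma 2.** *There are random variables $\zeta_I\ge0$, depending on the first half of the sample, with $\mathrm E\zeta_I^2\le C\delta_n^2$ and the following properties. Almost surely on the event $\zeta_I\le c$, for a small constant $c$:*

*(a) $\|d_{\tau_0}\|\le C\zeta_I$;*

*(b) if $r>1$, then for all $\tau\in[\kappa,1-\kappa]$,*

$$\|d_\tau\|\le C(|e_\tau|+\zeta_I),\qquad e_\tau\mathrm E_Id_\tau\ge\frac{e_\tau^2}{2A}-C\zeta_I^2.$$

**Proof.** Let $N_I$ be the number of first-half observations in $I$. Consider the functions $[1\{y\le g(t)\}-\tau]\,l(t)$, where $g,l$ are lines, $\|l\|\le1$ and $0\le\tau\le1$. Let $Z_I$ be the supremum, over this class, of the absolute difference between the cell average and the $\mathrm E_I$-expectation.

The class is bounded by one and is built from VC classes by a sum and a product. Its uniform covering numbers are therefore polynomial. For such classes the supremum of the empirical process has bounded second moment (van der Vaart and Wellner, 1996, Theorem 2.14.1), so $\mathrm E(Z_I^2\mid N_I)\le C/N_I$.

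Put $\zeta_I=Lh^2+Z_I+2/N_I$ if $N_I\ge2$, and $\zeta_I=Lh^2+1$ otherwise. Since $N_I$ is binomial, $\mathrm E(N_I+1)^{-1}\le C/(nh)$. Hence $\mathrm E\zeta_I^2\le C\delta_n^2$.

Let $m_I$ be a tangent line of $m$ on $I$, so that $\|m-m_I\|\le Lh^2$. Put

$$l_\tau=\hat g_\tau-m_I,\qquad \phi=F(l_\tau/\sigma)-\tau_0.$$

Almost surely no three observations are collinear. The subgradient condition for quantile regression then bounds the absolute cell average of $[1\{y\le\hat g_\tau(t)\}-\tau]\,l(t)$ by $2\|l\|/N_I$. Using $f\le A$ and $\sigma\ge1$, we obtain

$$|\mathrm E_I\{(\phi-e_\tau)l\}|\le A\zeta_I\|l\|\quad\text{for every line }l. \tag{A.3}$$

The functions $\phi$ and $l_\tau$ have the same sign. On a quarter of $I$ we have $|l_\tau|\ge\|l_\tau\|/2$. By (C4), $\sigma\le(8A)^{1/r}$ outside an eighth of $I$. Conditions (C1) and (C3) now give

$$\mathrm E_I(\phi l_\tau)\ge c\|l_\tau\|\min(\|l_\tau\|,1).$$

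Taking $l=l_\tau$ in (A.3) yields

$$\min(\|l_\tau\|,1)\le C(|e_\tau|+\zeta_I), \tag{A.4}$$

which proves (a).

For (b), note that $\{1(u\le x)-\tau\}x\ge\kappa|x|-2|u|$ for all real $u,x$. Since $r>1$, we have $\mathrm E_I|\sigma\varepsilon|\le C$. Hence

$$A\zeta_I\|l_\tau\|\ge\mathrm E_I\{(\phi-e_\tau)l_\tau\}\ge c\|l_\tau\|-C.$$

For small $\zeta_I$ this bounds $\|l_\tau\|$ by a constant. Then (A.4) gives $\|l_\tau\|\le C(|e_\tau|+\zeta_I)$ and the first inequality in (b).

Next, $|\phi|\le A|l_\tau|$ implies $\phi l_\tau\ge\phi^2/A$. Use (A.3) with $l=l_\tau$ and then with $l=1$:

$$e_\tau\mathrm E_Il_\tau\ge\frac{(\mathrm E_I\phi)^2}{A}-A\zeta_I\|l_\tau\|\ge\frac{e_\tau^2}{A}-C\zeta_I(|e_\tau|+\zeta_I).$$

Since $\|d_\tau-l_\tau\|\le\zeta_I$, the second inequality follows. ∎

**Proof of Theorem 1.** The upper bound follows from Lemma 2(a) and Markov's inequality.

For the lower bound take a uniform design, normal errors and $\sigma\equiv1$. If $L>0$, compare $m=0$ with $m(t)=c\delta_n\psi\{n^{1/5}(t-t_0)\}$, where $\psi$ is smooth with compact support and $\psi(0)=1$. If $L=0$, compare $m=0$ with $m\equiv c\delta_n$. The Kullback–Leibler divergence is $O(c^2)$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$, so $R_n^\circ\ge c\delta_n/2$. ∎

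### A.3. A stability inequality

We use the three-lines theorem in the following form. If $\varphi$ is bounded and continuous on a closed vertical strip and analytic inside it, then $x\mapsto\log\sup_y|\varphi(x+iy)|$ is convex.

**Lemma 3.** *Fix $\theta>(p-\alpha)/(p-1)$ and positive numbers $\kappa_1,\bar\Delta$. Let $0<\Delta\le\bar\Delta$. If the means of $P,Q\in\mathcal Q(\Delta)$ differ by at least $\kappa_1\Delta$, then $W(P,Q)\ge c\Delta^\theta$, where $c>0$ does not depend on $P$, $Q$ or $\Delta$.*

**Proof.** *Step 1: an approximate factorization.* Let $P$ be the law of $V+S\varepsilon$, and let $\tilde\varepsilon$ be the error in a representation of $Q$. With $0^z=0$, put

$$P_\pm(z)=\int(y_\pm)^z\,dP(y),\quad F_\pm(z)=\mathrm E(\varepsilon_\pm)^z,\quad\tilde F_\pm(z)=\mathrm E(\tilde\varepsilon_\pm)^z,\quad G(z)=\mathrm ES^z,$$

and define $Q_\pm$ likewise. Set

$$H=(P_+-Q_+)\tilde F_--(P_--Q_-)\tilde F_+,\qquad D=F_+\tilde F_--F_-\tilde F_+.$$

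The functions $G$ and $H$ are uniformly bounded on $\alpha\le\operatorname{Re}z\le\beta$. The function $D$ is uniformly bounded on the wider strip $\alpha\le\operatorname{Re}z\le p$. Each is continuous on its strip and analytic inside.

For $\alpha\le\operatorname{Re}z\le\beta$, the function $y\mapsto(y_\pm)^z$ is locally absolutely continuous. Its derivative is bounded in modulus by

$$|z|\{|y|^{\alpha-1}1(|y|\le1)+|y|^{\beta-1}\}.$$

Given $(V,S)$, the density of $S\varepsilon$ is at most $A$. Integrating the derivative along the shift $V$ gives

$$|P_\pm(z)-G(z)F_\pm(z)|\le|z|\,\mathrm E\big[|V|\{2A/\alpha+(S+|V|)^{\beta-1}\}\big]\le C|z|\Delta.$$

The last step uses Cauchy–Schwarz and $2(\beta-1)\le\beta\le2$. The same bound holds for $Q$, whose main terms cancel in $H$. Thus

$$|H(z)-G(z)D(z)|\le C|z|\Delta,\qquad\alpha\le\operatorname{Re}z\le\beta. \tag{A.5}$$

We have $P_+(z)=z\int_0^\infty y^{z-1}P(y,\infty)\,dy$, and similarly for $P_-$ and $Q_\pm$. Also $\tilde F_+(1)=\tilde F_-(1)=\mathrm E|\tilde\varepsilon|/2\ge c$, so $H(1)$ is this number times the difference of the means. Consequently

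$$|H(z)|\le C|z|\,W(P,Q)\ \text{ for }\operatorname{Re}z=\alpha,\qquad|H(1)|\ge c\Delta. \tag{A.6}$$

*Step 2: a segment on which $G$ is not small.* Put $J=[(2+\beta)/3,(1+2\beta)/3]\subset(1,\beta)$. For each $y_0>0$ there is $c>0$ such that every admissible $G$ has a point $x_1\in J$ with

$$|G(x_1+iy)|\ge c\quad\text{for }|y|\le y_0. \tag{A.7}$$

Otherwise take a sequence of counterexamples with $c\to0$. These functions are bounded by $A_1$ on $\operatorname{Re}z<\beta$, so by Montel's theorem a subsequence converges locally uniformly. The limit is at least one at $z=1$, because $S\ge1$. It therefore has finitely many zeros in the rectangle $J+i[-y_0,y_0]$. A vertical segment avoiding them gives a contradiction.

*Step 3: growth of $H$.* By the assumption on $\theta$, we can choose $\eta>0$ so small that

$$s=\frac{\theta-1-\eta}{1-\alpha}\quad\text{satisfies}\quad s(p-1)>1+\eta(p-1)^2. \tag{A.8}$$

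In particular $s>\eta$. Put $\Lambda=\log(1/\Delta)$ and suppose that $W(P,Q)\le\Delta^\theta$. We derive a contradiction for all large $\Lambda$.

Let $w(z)=\exp\{\eta\Lambda(z-1)^2\}$, so that $|w(x+iy)|=\exp[\eta\Lambda\{(x-1)^2-y^2\}]$. The functions

$$u(x)=\log\sup_y|(wH)(x+iy)|,\qquad v(x)=\log\sup_y|(wD)(x+iy)|$$

are convex on $[\alpha,\beta]$ and $[\alpha,p]$, respectively. By (A.6), $u(\alpha)\le-(\theta-\eta)\Lambda+C$ and $u(1)\ge-\Lambda-C$. Convexity gives

$$u(x')-u(x)\ge s\Lambda(x'-x)-C,\qquad1\le x<x'\le\beta. \tag{A.9}$$

*Step 4: transfer of the growth to $D$.* Let $x\in J\cup\{\beta\}$. By (A.5) and (A.9),

$$\sup_y|\{w(H-GD)\}(x+iy)|\le C\Delta e^{\eta\Lambda(x-1)},\qquad e^{u(x)}\ge c\Delta e^{s\Lambda(x-1)}.$$

Since $s>\eta$ and $x-1\ge(\beta-1)/3$, for large $\Lambda$ we get

$$\tfrac12e^{u(x)}\le\sup_y|(wGD)(x+iy)|\le2e^{u(x)}. \tag{A.10}$$

As $|G|\le A_1$, it follows that $v(\beta)\ge u(\beta)-C$.

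Take $y_0^2=1+1/\eta$, and take $x_1$ from (A.7). For $|y|\le y_0$, (A.7) and (A.10) bound $|(wD)(x_1+iy)|$ by $Ce^{u(x_1)}$. For $|y|>y_0$ we have $|w(x_1+iy)|\le\Delta\le Ce^{u(x_1)}$, so the same bound holds. Thus $v(x_1)\le u(x_1)+C$.

By (A.9), the chord of $v$ from $x_1$ to $\beta$ has slope at least $s\Lambda-C$. Convexity of $v$ carries this growth up to $p$:

$$v(p)\ge v(\beta)+s\Lambda(p-\beta)-C\ge\{s(p-1)-1\}\Lambda-C.$$

But $D$ is bounded, so $v(p)\le\eta(p-1)^2\Lambda+C$. For large $\Lambda$ this contradicts (A.8).

The lemma is therefore true for $\Delta\le\Delta_0$, where $\Delta_0>0$ is a constant. For $\Delta_0<\Delta\le\bar\Delta$, apply the three-lines theorem to $H(z)/z$. By (A.6), it gives $c\Delta_0\le C\,W(P,Q)^{(\beta-1)/(\beta-\alpha)}$, which bounds $W(P,Q)$ below by a positive constant. ∎

### A.4. Proof of Theorem 3

Choose $\alpha<r_*/2$ and $\theta>(p-\alpha)/(p-1)$ with $1/(2\theta)>\gamma'$. This is possible because $(p-1)/(2p-2\alpha)\to\gamma$ as $\alpha\uparrow r_*/2$.

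*First half of the sample.* Let $I_0$ be the cell containing $t_0$. By Markov's inequality, with probability at least $0.95$,

$$\zeta_{I_0}^2+h\sum_I\zeta_I^2\le C\delta_n^2.$$

Condition on a first half-sample with this property. Then $\max_I\zeta_I\le Ch^{-1/2}\delta_n\to0$, so Lemma 2(b) applies to every cell. For all $\tau\in\mathcal T$ it gives

$$\sup_t|d_\tau(t)|\le C,\qquad|d_\tau(t_0)|\le C(|e_\tau|+\delta_n), \tag{A.11}$$

$$\mathrm Ed_\tau^2(T)\le C(e_\tau^2+\delta_n^2),\qquad e_\tau\mathrm Ed_\tau(T)\ge\frac{e_\tau^2}{2A}-C\delta_n^2. \tag{A.12}$$

Let $P_\tau$ be the law of the residual $-d_\tau(T)+\sigma(T)\varepsilon$. Conditions (C1) and (C4) give $\mathrm E\sigma^\beta(T)\le A_1$. Hence $P_\tau\in\mathcal Q\{C(|e_\tau|+\delta_n)\}$.

*Second half of the sample.* Suppose that $M$ events all lie inside one event of probability $\pi$. Symmetrization and the maximal inequality for sub-Gaussian variables bound the expected largest deviation of their empirical frequencies, in $N$ trials, by $2\{2\pi\log(2M)/N\}^{1/2}$.

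Fix $r_1\in(2\alpha,r_*)$ and $y\ne0$. Apply this bound to the events that the $\tau$-residual exceeds $y$ if $y>0$, or is at most $y$ if $y<0$. By (A.11), they all lie in $\{|\sigma(T)\varepsilon|\ge|y|-C\}$. This event has probability at most $C(1+|y|)^{-r_1}$, by Markov's inequality. Therefore

$$\mathrm E\max_{\tau\in\mathcal T}W(\hat P_\tau,P_\tau)\le C\sqrt{\frac{\log n}{n}}\int|y|^{\alpha-1}(1+|y|)^{-r_1/2}dy\le C\sqrt{\frac{\log n}{n}}.$$

With conditional probability at least $0.95$, the maximum is thus at most $\epsilon_n=C(\log n/n)^{1/2}$. We work on this event.

*The selected level.* Condition (C3) gives $\tau_0\in[2\kappa,1-2\kappa]$. For large $n$, some $\tau^*\in\mathcal T$ is within $1/n$ of $\tau_0$. Then $P_{\tau^*}\in\mathcal Q(C_0\delta_n)$, provided $C_0$ is large. By (2.3) and the triangle inequality, there is $Q\in\mathcal Q(C_0\delta_n)$ with $W(P_{\hat\tau},Q)\le3\epsilon_n$.

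Suppose that $|e_{\hat\tau}|\ge C_1\delta_n$, where $C_1$ is a large constant. By (A.12), the mean of $P_{\hat\tau}$ has modulus at least $|e_{\hat\tau}|/(4A)$. The mean of $Q$ has modulus at most $C_0\delta_n\le|e_{\hat\tau}|/(8A)$. Both laws lie in $\mathcal Q(C|e_{\hat\tau}|)$, and $|e_{\hat\tau}|\le1$. Lemma 3 gives $|e_{\hat\tau}|^\theta\le C\epsilon_n$.

In all cases, therefore,

$$|\hat\tau-\tau_0|\le C\{\delta_n+(\log n/n)^{1/(2\theta)}\}\le C(\delta_n+n^{-\gamma'}).$$

The two events used hold together with probability at least $0.9$, and (A.11) completes the proof. ∎
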